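# Comparing Data Augmentation with the EM Algorithm for Mixture Weights, One Data Set at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a mixture of $k$ known densities, $n$ observations, and a Dirichlet prior on the weights whose parameters are all at least 2. Let $\nu$ be $n$ plus the sum of these parameters. We compare the total variation mixing time of the data augmentation method, from its worst starting point, with the worst-case number of steps in which EM halves its objective gap. If EM is recentred at the posterior mean, the two times agree within a factor $O(\log^8\nu)$ for every data set and every $k$. For the ordinary EM algorithm, which finds the posterior mode, the factor is $O(k^3\log^9\nu)$. The constants are absolute, and no identifiability, correct specification or normal approximation is assumed. The main tool is a version, for the sampler, of the $I_0$ divergence inequality that Shyamalkumar (1996) used for EM.

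*Key words and phrases:* Data augmentation, EM algorithm, Mixing distribution, Mixing time, $I_0$ projection.

## 1 Introduction

Shyamalkumar (1996) showed that the EM algorithm for a mixing distribution and the data augmentation method of Tanner and Wong (1987) are both cyclic $I_0$ projections, and proved a convergence theorem for each. We ask whether the speed of one determines the speed of the other when both are applied to the same data. We begin by defining the two operators.

Let $n\ge1$ and $k\ge2$. Let $f_{ij}\ge0$ be the density of component $j$ at observation $i$, with no row identically zero. The weights $w$ have a Dirichlet$(\alpha_1,\dots,\alpha_k)$ prior. **Throughout, $\alpha_j\ge2$ for every $j$.** Put
$$a_j=\alpha_j-1,\qquad \nu=n+\sum_j\alpha_j,\qquad L=\log\nu .$$
We write $F\lesssim G$ if $F\le CG$ for an absolute constant $C$. Inequalities between vectors are coordinatewise.

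A step of data augmentation draws independent labels with $P(z_i=j)\propto f_{ij}w_j$. It then draws $w$ from Dirichlet$(\alpha+N(z))$, where $N_j(z)$ counts the labels equal to $j$. Let $t_{\rm mix}$ be the least $t\ge1$ such that, from every positive starting vector, each event has probability at time $t$ within $1/4$ of its posterior probability.

It is convenient to work on the scale of counts. For $i\le n$ let $\ell_i(x)=\sum_jf_{ij}x_j$ and $m_i=1$. For each $j$ append to $(f_{ij})$ a row with $\ell_i(x)=x_j$ and weight $m_i=a_j$. Sums and products over $i$ include these rows unless stated otherwise. Define a probability density on $(0,\infty)^k$ by
$$\Pi(x)=e^{-U(x)}\propto e^{-\sum_jx_j}\prod_i\ell_i(x)^{m_i}.$$
This is the law of $Sw$, where $w$ has the posterior law and $S$ is an independent Gamma$(\nu)$ variable. Let
$$p_{ij}(x)=\frac{f_{ij}x_j}{\ell_i(x)},\qquad A_j(x)=\sum_im_ip_{ij}(x)\in[1,\nu].$$
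The operator $W$ draws the $n$ labels with probabilities $p_{ij}(x)$, and then draws independent $x_j\sim{\rm Gamma}(\alpha_j+N_j)$. It preserves $\Pi$. After one step $\sum_jx_j$ is Gamma$(\nu)$ and independent of the weights, so $W$ also has mixing time $t_{\rm mix}$.

For a *centre* $y\in(0,\infty)^k$ put $c_j(y)=A_j(y)/y_j$ and
$$T_y(x)_j=A_j(x)/c_j(y).$$
Then $T_y(y)=y$. We use two centres, the mode $x^\circ$ and the mean $b$ of $\Pi$. At the mode all $c_j$ equal 1, and $T_{x^\circ}$ is the ordinary EM algorithm for the posterior mode. The operator $T_b$ differs from it by fixed coordinatewise factors between 1 and 4.

With $\psi(r)=r-1-\log r$, define
$$\Psi_y(x)=\sum_im_i\,\psi\Big(\frac{\ell_i(x)}{\ell_i(y)}\Big),\qquad V_y(x)=\sum_jA_j(y)\,\psi\Big(\frac{x_j}{y_j}\Big).$$
The function $\Psi_y$ is the objective gap of $T_y$. In particular $\Psi_{x^\circ}=U-\min U$. Let
$$t_{\rm EM}(y)=\min\{t\ge1:\ \Psi_y(T_y^tx)\le\tfrac12\Psi_y(x)\ \text{ for all }x\ge\tfrac12\},\qquad \tau(y)=\sup_{x\ge1/2,\ x\ne y}\frac{V_y(x)}{\Psi_y(x)} .$$
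For both centres, any starting point satisfies $x\ge1/2$ after one EM step. Our main result, Theorem 4.4, includes the comparison
$$L^{-2}\,t_{\rm EM}(b)\ \lesssim\ t_{\rm mix}\ \lesssim\ L^{8}\,t_{\rm EM}(b).$$

The expectation that EM and data augmentation have similar speeds is an old one. Liu, Wong and Kong (1994) expressed the rate of the sampler as a maximal correlation. Sahu and Roberts (1999) matched it with the local rate of EM under a Gaussian approximation, and van Dyk and Meng (2001) used the EM rate to design samplers. A Gaussian approximation is unavailable when weights are near zero, when components are confounded, or when $k$ is comparable with $n$. A local rate also says little about a distant starting point. Our comparison covers all these situations.

For mixtures, Diebolt and Robert (1994) proved geometric convergence of the sampler. Diaconis, Khare and Saloff-Coste (2008) solved the beta-binomial chain, which is the case of two identical components. Ascolani, Manildo and Zanella (2025) and Jonasson (2026) give large-$n$ analyses of related single-site samplers. Sontag and Roy (2011) observed that log-concavity permits polynomial-time posterior sampling by general-purpose algorithms. We know of no earlier result that determines the mixing time of data augmentation, up to logarithms, for arbitrary data.

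Our method owes much to transport arguments. These go back to Otto and Villani (2000) and Cordero-Erausquin (2002). They were applied to Gibbs samplers by Chen, Chewi, Salim and Wibisono (2022) and by Ascolani, Lavenant and Zanella (2024), and with Bregman costs to mirror Langevin sampling by Ahn and Chewi (2021). The difficulty here is that a weight far below its posterior mean can grow geometrically while the relative entropy hardly changes. We therefore add to the entropy a truncated form of the EM divergence $V_b$, and show that the sum contracts up to a small error.

Section 2 collects facts about divergences and log-concave laws. Section 3 shows that $\tau$ governs the speed of EM. Section 4 shows that it also governs data augmentation, and gives applications.

## 2 $I_0$ Divergence and Log-Concavity

As in Shyamalkumar (1996), $I_0(P,Q)=\int\log(dQ/dP)\,dQ$. Its scalar counterpart is
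$$D(s,t)=s\log(s/t)-s+t=\sup_{u>0}\{s\log u-t(u-1)\}.\tag{1}$$
The function $D$ is jointly convex and positively homogeneous, hence subadditive. We also use $\omega(r)=\min(r^2,|r|)$.

**Lemma 2.1** *Let $0<\delta\le1$.*

*(a) $\omega(r)\lesssim\psi(1+r)$ for $r>-1$, and $\psi(1+r)\lesssim\log(e/\delta)\,\omega(r)$ for $1+r\ge\delta$. Also $\omega(Rr)\le R^2\omega(r)$ for $R\ge1$.*

*(b) $(\sqrt s-\sqrt t)^2\le D(s,t)$. If $t\ge\delta s$, then $D(s,t)\lesssim\log(e/\delta)(\sqrt s-\sqrt t)^2$.*

*(c) If $A,B\in[1,\nu]$ and $d=D(B,A)$, then*
$$|\log(A/B)|\lesssim L\sqrt{d/A},\qquad D(A,B)\lesssim Ld,\qquad |A-B|\le2\sqrt{Ad}+d .$$

PROOF. Near $r=1$ the functions $\psi(r)$, $\omega(r-1)$ and $(\sqrt r-1)^2$ have order $(r-1)^2$, and at infinity they have order $r$. Near zero the first has order $\log(1/r)$ and the others have order one. The bound $\log r\le2(\sqrt r-1)$ gives $\psi(r)\ge(\sqrt r-1)^2$. Since $D(s,t)=s\psi(t/s)$, this proves (a) and (b). Part (c) follows from (b) and from $|\log r|\lesssim L|\sqrt r-1|$ for $r\ge1/\nu$. □

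For $\theta\in(-\infty,1)^k$ let $\Pi_\theta(x)\propto e^{\langle\theta,x\rangle}\Pi(x)$. These densities are log-concave, and so are their marginals.

A real variable $Z$ with a log-concave density and variance $\sigma^2$ satisfies
$$P(|Z-EZ|>r\sigma)\le e^{1-r},\qquad P(Z\ge EZ)\ge1/e\tag{2}$$
(Lovász and Vempala, 2007). If $Z\ge0$, it also satisfies $EZ^2\le2(EZ)^2$ (Karlin, Proschan and Barlow, 1961).

**Lemma 2.2** *Under $\Pi_\theta$, for every $i$ and $r>0$,*
$$P(\ell_i>rE\ell_i)\le e^{2-r},\qquad P(\ell_i\le rE\ell_i)\le4r^2,\qquad E\ell_i^{-1}\le4/E\ell_i .$$

PROOF. The first bound follows from (2) and $\sigma\le E\ell_i$.

Since $m_i\ge1$, the function $\Pi_\theta/\ell_i$ is log-concave. Thus $\ell_i$ is the size-biased version of a nonnegative log-concave variable $Z$, and $E\ell_i=EZ^2/EZ\le2EZ$. The survival function of $Z$ is log-concave, so (2) gives $P(Z\le rEZ)\le1-e^{-r}\le r$ for $r\le1$. For $r\le1/2$ it follows that
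$$P(\ell_i\le rE\ell_i)\le E[Z;\,Z\le2rEZ]/EZ\le4r^2 .$$
For larger $r$ this bound is trivial. Integrating it gives the last assertion. □

**Lemma 2.3** *If a Markov kernel $Q$ satisfies $|Q(x,B)-Q(x',B)|\le1/2$ for all $x,x',B$, then $I_0(PQ,P'Q)\le\frac12I_0(P,P')$ for all $P,P'$.*

PROOF. See Del Moral, Ledoux and Miclo (2003). □

The next lemma is a discrete form of the path length argument of Otto and Villani (2000). Square roots of vectors are coordinatewise, and $|\cdot|$ is the Euclidean norm.

**Lemma 2.4** *Let $u_t\to u_\infty$ in $(0,\infty)^k$. Suppose that numbers $h_t\ge0$ and an integer $t_*\ge1$ satisfy*
$$|\sqrt{u_t}-\sqrt{u_{t+1}}|^2\le h_t-h_{t+1},\qquad h_{rt_*}\le2^{-r}h_0\qquad(t,r\ge0).$$
*Then $|\sqrt{u_0}-\sqrt{u_\infty}|^2\le12\,t_*h_0$.*

PROOF. By Cauchy–Schwarz, the steps from time $rt_*$ to time $(r+1)t_*$ have total length at most $(t_*2^{-r}h_0)^{1/2}$. Sum over $r$. □

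## 3 Convergence Results for $T_y$

### 3.1 The Basic Inequality

**Lemma 3.1** *For $x,y\in(0,\infty)^k$,*
$$V_y(x)-\Psi_y(x)=\sum_jA_j(y)\log\frac{y_j}{x_j}-\sum_im_i\log\frac{\ell_i(y)}{\ell_i(x)}\ \ge\ \sum_j\Big[D\big(A_j(y),A_j(x)\big)+a_j\psi\Big(\frac{A_j(y)}{A_j(x)}\Big)\Big].$$

PROOF. The affine parts of $V_y$ and $\Psi_y$ coincide, which gives the equality. The middle expression equals $\sum_{i\le n}\sum_jD(p_{ij}(y),p_{ij}(x))$. By subadditivity this is at least $\sum_jD(A_j(y)-a_j,A_j(x)-a_j)$. Now take $u=A_j(y)/A_j(x)$ in (1). □

**Remark 3.1** Since $V_y(T_yx)=\sum_jD(A_j(y),A_j(x))$, the lemma gives
$$V_y(T_yx)\le V_y(x)-\Psi_y(x).\tag{3}$$
This is Lemma 3.2 of Shyamalkumar (1996); see also Csiszár and Tusnády (1984). To match the notation, take the kernel $P(i\mid j)=m_if_{ij}/(c_j\ell_i(y))$, with $\pi_j\propto c_jx_j$ and $\pi_j^*\propto c_jy_j$. After one step, $V_y$ and $\Psi_y$ are $\nu-k$ times $I_0(\pi,\pi^*)$ and $I_0(m_\pi,m_{\pi^*})$. Thus $\tau(y)$ is the best constant for turning that inequality into a geometric rate, as suggested in Remark 3.3 of that paper. Note that $1\le\tau(y)\le\max_jA_j(y)/a_j$.

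**Lemma 3.2** *We have $2\le b_j\le\nu$, $1\le x_j^\circ\le\nu$, $c_j(x^\circ)=1$ and $\frac14\le c_j(b)\le1$. Moreover $r_i=\ell_i(b)/\ell_i(x^\circ)$ lies in $[1/(k+2),\,k+2]$ for every $i$.*

PROOF. At stationarity $b_j=\alpha_j+EN_j$, so $b_j\ge2$ and $\sum_jb_j=\nu$. The function $U$ is strictly convex, with $\partial_jU(x)=1-c_j(x)$. Hence $x^\circ=A(x^\circ)$ and $\sum_jx_j^\circ=\sum_im_i=\nu-k$.

Integration by parts gives $E_\Pi c_j(x)=1$. Since $c_j(x)=\sum_im_if_{ij}/\ell_i(x)$, Jensen's inequality and Lemma 2.2 give the bounds on $c_j(b)$.

Finally, $\sum_im_ir_i=\sum_jb_j=\nu$ and $\sum_im_i/r_i=\sum_jc_j(b)x_j^\circ\le\nu-k$. Therefore $\sum_im_i(r_i+r_i^{-1}-2)\le k$. Every term is nonnegative and $m_i\ge1$, which proves the last claim. □

**Theorem 3.1** *For $y\in\{b,x^\circ\}$ we have $\tau(y)/L\lesssim t_{\rm EM}(y)\lesssim\tau(y)$.*

PROOF. Write $c_j=c_j(y)$ and $x'=T_yx$. Then $x'\ge1$. Jensen's inequality gives $\log(\ell_i(x')/\ell_i(x))\ge\sum_jp_{ij}(x)\log(x_j'/x_j)$, and hence
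$$\Psi_y(x)-\Psi_y(x')\ge\sum_jD(c_jx_j',c_jx_j)\ge0.\tag{4}$$
Summing (3) now yields $t\Psi_y(T_y^tx)\le V_y(x)\le\tau(y)\Psi_y(x)$ for $x\ge1/2$. So $t_{\rm EM}(y)\le\lceil2\tau(y)\rceil$, and $T_y^tx\to y$.

For the converse, apply Lemma 2.4 with $u_{t,j}=c_j(T_y^tx)_j$ and $h_t=\Psi_y(T_y^tx)$, using (4). Since $x_j/y_j\ge1/(2\nu)$, Lemma 2.1(b) gives
$$V_y(x)\lesssim L\,|\sqrt{u_0}-\sqrt{u_\infty}|^2\lesssim L\,t_{\rm EM}(y)\,\Psi_y(x).\qquad\square$$

### 3.2 Change of Centre

The following version of $\tau$ is easier to estimate. Put
$$\tilde V_y(\Delta)=\sum_jy_j\,\omega\Big(\frac{\Delta_j}{y_j}\Big),\qquad\tilde\Psi_y(\Delta)=\sum_im_i\,\omega\Big(\frac{\ell_i(\Delta)}{\ell_i(y)}\Big),\qquad\tilde\tau(y)=\sup_{0\ne\Delta\ge-y/2}\frac{\tilde V_y(\Delta)}{\tilde\Psi_y(\Delta)} .$$

**Lemma 3.3** *For $y\in\{b,x^\circ\}$ we have $\tilde\tau(y)\lesssim\tau(y)\lesssim L\tilde\tau(y)$. Each of $\tilde\tau(b)$ and $\tilde\tau(x^\circ)$ is at most $(k+2)^3$ times the other.*

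PROOF. We use Lemmas 2.1(a) and 3.2. If $\Delta\ge-y/2$, then
$$\tilde V_y(\Delta)\lesssim V_y(y+\Delta)\le\tau(y)\Psi_y(y+\Delta)\lesssim\tau(y)\tilde\Psi_y(\Delta).$$
If $x=y+\Delta\ge1/2$, then
$$V_y(x)\lesssim L\tilde V_y(\Delta/2)\le L\tilde\tau(y)\tilde\Psi_y(\Delta/2)\lesssim L\tilde\tau(y)\Psi_y(x).$$
Let $y'$ be the other centre and $R=k+2$. If $\Delta\ge-y/2$, then $\Delta/R\ge-y'/2$, and
$$\tilde V_y(\Delta)\le R\tilde V_{y'}(\Delta)\le R^3\tilde V_{y'}(\Delta/R)\le R^3\tilde\tau(y')\tilde\Psi_{y'}(\Delta/R)\le R^3\tilde\tau(y')\tilde\Psi_y(\Delta).\qquad\square$$

## 4 Data Augmentation Method

### 4.1 Notation and Preliminary Results

From now on $\tau=\tau(b)$. Write the chain as $x_0\to z_1\to x_1\to z_2\to\cdots$, and let $\mu_t$ and $\rho_t$ be the laws of $x_t$ and $z_t$. Put $H(\mu)=I_0(\Pi,\mu)$. Define $H(\rho_t)$ in the same way, using the posterior law of the labels.

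For $t\ge1$ set
$$X_t=a+N(z_t),\qquad B_t=E[X_t\mid x_t].$$
Both vectors lie in $[1,\nu]^k$. Since $A(x_t)=E[X_{t+1}\mid x_t]$, the vectors $B_t$ and $A(x_t)$ are the expected counts just before and just after $x_t$.

**Lemma 4.1** *We have $H(\mu_{t+1})\le H(\rho_{t+1})\le H(\mu_t)$. In addition:*

*(a) For $t\ge1$, $\;H(\rho_t)-H(\rho_{t+1})\ge E\sum_jD(B_{t,j},A_j(x_t))$.*

*(b) If $H(\mu_t)<\infty$, then $H(\mu_t)-H(\mu_{t+1})\ge\sum_jD(Ex_{t+1,j},Ex_{t,j})$.*

*(c) For every starting law, $H(\mu_1)\le2nL$.*

PROOF. Each half step is an $I_0$ projection that replaces one conditional law by its stationary counterpart. By the chain rule, the decrease in $H$ is the mean divergence between these two conditional laws. This gives the monotonicity. Both stationary conditional laws are products, so each divergence is at least the sum of the divergences of the marginals.

(a) Let $q_{ij}=P(z_{t,i}=j\mid x_t)$. Then $H(\rho_t)-H(\mu_t)\ge E\sum_{i\le n}\sum_jD(q_{ij},p_{ij}(x_t))$. Use subadditivity and $D(a_j,a_j)=0$.

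(b) A law with mean $r$ has relative entropy at least $\sup_{\lambda<1}\{\lambda r+s\log(1-\lambda)\}=D(s,r)$ with respect to Gamma$(s)$. Hence
$$H(\mu_t)-H(\rho_{t+1})\ge E\sum_jD\big(\alpha_j+N_j(z_{t+1}),\,E[x_{t,j}\mid z_{t+1}]\big).$$
Use joint convexity.

(c) By convexity we may fix $z_1$. Rescale the rows so that $\max_jf_{ij}=1$. Under independent Gamma$(\alpha_j)$ laws, $\prod_{i\le n}\ell_i(x)\le(\sum_jx_j)^n$ has mean at most $\nu^n$. Therefore
$$\frac{\mu_1(x)}{\Pi(x)}\le\frac{\nu^n\prod_jx_j^{N_j}}{\prod_{i\le n}\ell_i(x)} .$$
Under $\mu_1$ the Gamma shapes lie in $[2,\nu]$, so $0\le E\log x_j\le L$. Each $\ell_i(x)$ is at least one of the coordinates $x_j$, so $E\log\ell_i\ge0$. The bound follows. □

The next lemma moves the inequality $V_b\le\tau\Psi_b$ from the mean to a typical posterior draw. Fix a small absolute constant $c_0>0$, to be chosen in the proof of Theorem 4.2.

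**Lemma 4.2** *There is an absolute constant $C_0\ge1$ such that the following holds with $K=C_0L^2$. For any $t\ge1$ and any coupling of $x\sim\mu_t$ with $Y\sim\Pi$, there is an event $\mathcal E$ with $P(\mathcal E^c)\le c_0\nu^{-10}$ on which*
$$|Y_j-b_j|+|A_j(Y)-b_j|\le K\sqrt{\tau b_j}\quad\text{for all }j,\tag{5}$$
$$V_Y(x)\lesssim L^4\tau\,\Psi_Y(x).\tag{6}$$

Put $\kappa=10^4K^2\tau$. Call $j$ *large* if $b_j\ge\kappa$, and *small* otherwise. By (5), on $\mathcal E$ both $Y_j$ and $A_j(Y)$ lie within $b_j/100$ of $b_j$ for large $j$, while $A_j(Y)\le2\kappa$ for small $j$.

PROOF. By Lemma 2.2 there is $R$ with $1\le R\lesssim L$ such that
$$\mathcal E_0=\{\ell_i(Y)\le R\,\ell_i(b)\text{ for all }i\}$$
fails with probability at most $c_0\nu^{-10}/3$.

Let $J(x)=\nabla^2U(x)=\sum_im_if_if_i^{\top}/\ell_i(x)^2$. Expanding $V_b\le\tau\Psi_b$ to second order at $b$ gives $J(b)\succeq{\rm diag}(1/(4\tau b_j))$. On $\mathcal E_0$ we have $J(Y)\succeq R^{-2}J(b)$, and everywhere $J(Y)\succeq{\rm diag}(Y_j^{-2})$. The inequality ${\rm Var}_\Pi\,g\le E_\Pi\langle J^{-1}\nabla g,\nabla g\rangle$ of Brascamp and Lieb (1976) therefore gives
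$$\sigma_j^2:={\rm Var}\,Y_j\le4R^2\tau b_j+E[Y_j^2;\mathcal E_0^c]\lesssim L^2\tau b_j .$$
The last step uses Cauchy–Schwarz and $EY_j^4\lesssim\nu^4$.

By (2), $E\exp(|Y_j-b_j|/(2\sigma_j))\lesssim1$. Under the stationary joint law of $Y$ and the labels $z$, we have $A_j(Y)+1=E[\,E(Y_j\mid z)\mid Y]$. Two applications of Jensen's inequality give the same exponential moment bound for $A_j(Y)+1$. Thus, for $C_0$ large, (5) fails with probability at most $c_0\nu^{-10}/3$.

Each $x_j$ is a mixture of Gamma laws with shape at least 2, whose densities are at most 1. So $\min_jx_j\ge c_0\nu^{-11}/3$ except with probability $c_0\nu^{-10}/3$. Let $\mathcal E$ be the intersection of the three events.

On $\mathcal E$ the vector $\Delta=x-Y$ satisfies $\Delta\ge-Rb$. By Lemmas 2.1(a) and 3.3,
$$\tilde V_b(\Delta)\le4R^2\,\tilde V_b\Big(\frac{\Delta}{2R}\Big)\lesssim R^2\tau\,\tilde\Psi_b\Big(\frac{\Delta}{2R}\Big)\le R^2\tau\,\tilde\Psi_Y(\Delta)\lesssim L^2\tau\,\Psi_Y(x).$$
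By Lemma 2.1(a) and the lower bound on $x_j$, the large coordinates contribute $O(L\tilde V_b(\Delta))$ to $V_Y(x)$. The small ones contribute at most $2\kappa\sum_j\psi(x_j/Y_j)\le2\kappa\Psi_Y(x)$. This proves (6). □

In the next lemma it matters that the constant is smaller than one.

**Lemma 4.3** *Let $X=a+N$, where $a\ge1$ and $N$ is a sum of independent Bernoulli variables. If $A=EX$, then $\log A-E\log X\le5/(6A)$.*

PROOF. By convexity of the reciprocal,
$$\psi(r)=(r-1)^2\int_0^1\frac{u\,du}{1-u+ur}\le(r-1)^2\Big(\frac16+\frac1{3r}\Big).$$
Since ${\rm Var}\,X\le A$, we get
$$\log A-E\log X=E\psi(X/A)\le\frac1{6A}+\frac{A\,EX^{-1}-1}{3}.$$
Also
$$EX^{-1}=\int_0^1Eu^{X-1}du\le\int_0^1e^{-(A-1)(1-u)}du\le\min\Big\{1,\frac1{A-1}\Big\}.$$
Thus $A\,EX^{-1}-1\le\min\{A-1,1/(A-1)\}\le2/A$. □

### 4.2 The Basic Inequality for the Sampler

Inequality (3) bounds the objective gap by the decrease of a divergence from a fixed target. For the sampler, entropy takes the place of the gap and a coupled posterior draw takes the place of the target. The resulting inequality has no additive error, which is why $k$ may be arbitrary.

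**Theorem 4.1** *For $t\ge1$ there is a function $Y$ of $x=x_t$ with law $\Pi$ such that, writing $A^*=A(Y)$, $A=A(x)$ and $B=B_t$,*
$$E\,\Psi_Y(x)\ \le\ H(\mu_t)\ \le\ E\sum_j\Big[D(A_j^*,B_j)-D(A_j^*,A_j)-a_j\psi(A_j^*/A_j)\Big].$$

PROOF. Both $\mu=\mu_t$ and $\Pi$ are finite mixtures of products of Gamma densities with shapes at least 2. Differentiating the mixtures gives
$$\partial_j\log\mu(x)=B_j/x_j-1,\qquad\partial_j\log\Pi(y)=A_j(y)/y_j-1 .$$
Let $Y(x)$ be the Knothe–Rosenblatt map from $\mu$ to $\Pi$, which matches successive conditional quantiles. Its $j$th coordinate is increasing and continuously differentiable in $x_j$, and $\mu(x)=\Pi(Y)\prod_j\partial_jY_j$. Hence
$$H(\mu)=E\Big[U(x)-U(Y)+\sum_j\log\partial_jY_j\Big].\tag{7}$$

All positive moments of $x_j$ and $Y_j$ are finite, and so are their moments of order $-3/2$. By Hölder's inequality, $Y_j/x_j$ and $x_j/Y_j$ are integrable. On almost every line parallel to the $j$th axis, $Y_j\mu$ therefore tends to zero along sequences approaching $0$ and $\infty$. Since $\partial_jY_j\ge0$ and $Y_j\partial_j\mu$ is integrable, we may integrate by parts. The same argument applies to the inverse map, whose diagonal derivatives are $1/\partial_jY_j$. We obtain
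$$E[\partial_jY_j-1]=E[(x_j-Y_j)\,\partial_j\log\mu(x)],\qquad E[1-1/\partial_jY_j]=-E[(x_j-Y_j)\,\partial_jU(Y)].$$

Using $\log r\ge1-1/r$ in (7) gives
$$H(\mu)\ge E[U(x)-U(Y)-\langle\nabla U(Y),x-Y\rangle]=E\Psi_Y(x).$$
Using $\log r\le r-1$ instead, and writing $u_j=Y_j/x_j$, gives
$$H(\mu)\le E\Big[\sum_im_i\log\frac{\ell_i(Y)}{\ell_i(x)}-\sum_jB_j(u_j-1)\Big].$$
By Lemma 3.1 the integrand is at most
$$\sum_j\big[A_j^*\log u_j-B_j(u_j-1)-D(A_j^*,A_j)-a_j\psi(A_j^*/A_j)\big].$$
By (1), the first two terms in each bracket add up to at most $D(A_j^*,B_j)$. □

### 4.3 Main Results

**Theorem 4.2** *If all $\alpha_j\ge2$, then $t_{\rm mix}\lesssim L^7\tau(b)$.*

PROOF. Put $\varepsilon=1/200$ and $s=C_1L^6\tau$, where $C_1$ is a large absolute constant chosen after $C_0$.

*Step 1: a correction to the entropy.* For large $j$ let $\beta_j=b_j/200$, and define on $[1,\nu]$
$$g_j(r)=b_j\,\psi(r/\beta_j)\,1\{r\le\beta_j\},\qquad e_j(r)=\frac{5b_j}{6r}\,1\{r\le2\beta_j\}.$$
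For small $j$ let $g_j=e_j=0$. Each $g_j$ is convex and nonnegative, and $g_j+e_j\le2\nu L$. Set
$$G_t=E\sum_jg_j(X_{t,j}),\qquad\Phi_t=2sH(\rho_t)+G_t .$$
Fix $t\ge1$ and use the notation of Theorem 4.1. We claim that
$$E\sum_jg_j(B_j)\le G_t,\qquad G_{t+1}\le E\sum_j(g_j+e_j)(A_j)+\varepsilon.\tag{8}$$
The first inequality is Jensen's. For the second, condition on $x_t$ and let $j$ be large. Then $X=X_{t+1,j}$ has the form in Lemma 4.3, with mean $A_j$. The function $b_j\psi(r/\beta_j)-g_j(r)$ is convex, so
$$Eg_j(X)-g_j(A_j)\le b_j(\log A_j-E\log X)\le\frac{5b_j}{6A_j}.$$
This covers the case $A_j\le2\beta_j$. If $A_j>2\beta_j$, Chernoff's bound gives $P(X\le\beta_j)\le e^{-A_j/8}\le e^{-\kappa/800}\le\nu^{-12}$. These cases contribute less than $\varepsilon$ in total, which proves (8).

*Step 2: an inequality for each coordinate.* Let $\mathcal E$ be the event of Lemma 4.2. Drop the subscript $j$, and put
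$$d=D(B,A),\qquad Q=D(A^*,B)-D(A^*,A)=A^*\log(A/B)+B-A .$$
We claim that on $\mathcal E$
$$Q-a\psi(A^*/A)\le2sd+\frac{CL^2}{s}D(A^*,A)+g(B)-g(A)-e(A),\tag{9}$$
where $C$ does not depend on $C_1$.

Suppose first that $j$ is small, or that $A>b/100$. Then $g(A)=e(A)=0\le g(B)$. By Lemma 2.1(c) and the arithmetic-geometric mean inequality,
$$Q=(A^*-A)\log(A/B)+D(A,B)\le2sd+\frac{CL^2}{s}\,\frac{(A^*-A)^2}{A}.$$
If $A^*\le101A$, then $(A^*-A)^2/A\lesssim D(A^*,A)$ and (9) follows. Otherwise $j$ must be small, so $A^*\le2\kappa$ and $(A^*-A)^2/A\le4\kappa\,\psi(A^*/A)$. For $C_1$ large we have $4CL^2\kappa/s\le1\le a$, and (9) follows again.

Suppose now that $j$ is large and $A\le b/100$. The function $\varphi(r)=r-b\log r-g(r)$ satisfies $|\varphi'|\le200$, and
$$Q-g(B)+g(A)=(A^*-b)\log(A/B)+\varphi(B)-\varphi(A).$$
By (5) and Lemma 2.1(c), the right side is at most
$$CLK\sqrt{\tau bd/A}+400\sqrt{Ad}+200d\ \le\ 2sd+\frac{CL^2K^2\tau}{s}\,\frac bA+\frac{CA}{s}.$$
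For $C_1$ large, the coefficient of $b/A$ is at most $1/20$. Since $A^*\ge0.99\,b\ge99A$, we have $A\lesssim D(A^*,A)$ and
$$a\psi(A^*/A)\ge0.9\,\frac bA\ge e(A)+\frac{b}{20A}.$$
This proves (9).

*Step 3: contraction.* Lemma 3.1, inequality (6) and the lower bound in Theorem 4.1 give
$$E\Big[\sum_jD(A_j^*,A_j);\mathcal E\Big]\le E[V_Y(x);\mathcal E]\lesssim L^4\tau H(\mu_t).\tag{10}$$
Sum (9) over $j$ and insert it in the upper bound of Theorem 4.1. Off $\mathcal E$, the summed inequality can fail by at most $O(\nu^2L)$, because $A_j^*,A_j,B_j\in[1,\nu]$. Choose $c_0$ so that every such error has expectation at most $\varepsilon$. By (10), for $C_1$ large the terms containing $D(A_j^*,A_j)$ contribute at most $H(\mu_t)/2$. With Lemma 4.1(a) and (8) we obtain
$$\tfrac12H(\mu_t)\le\Phi_t-\Phi_{t+1}+2\varepsilon.\tag{11}$$

On $\mathcal E$, whenever $(g_j+e_j)(A_j)$ is nonzero it is at most $b_j\log(b_j/A_j)+b_j\lesssim D(A_j^*,A_j)$. Hence (8), (10) and $H(\rho_{t+1})\le H(\mu_t)$ give
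$$\Phi_{t+1}\le3sH(\mu_t)+2\varepsilon.\tag{12}$$
Combining (11) and (12),
$$\Big(1+\frac1{6s}\Big)\Phi_{t+1}\le\Phi_t+3\varepsilon .$$
By (12) and Lemma 4.1(c), $\Phi_2\le6snL+2\varepsilon$. Thus, for every starting point and every $t\ge2$,
$$H(\mu_t)\le\frac{\Phi_t}{2s}\le(3nL+1)\Big(1+\frac1{6s}\Big)^{-(t-2)}+9\varepsilon .$$
This is at most $1/8$ after $O(sL)$ steps. Pinsker's inequality completes the proof. □

For the converse we start the chain from a tilted posterior that has a prescribed mean and small entropy.

**Lemma 4.4** *For every $x\in(0,\infty)^k$ there is a $\theta$ such that $\Pi_\theta$ has mean $x$ and $H(\Pi_\theta)\lesssim L\,\Psi_b(x)$.*

PROOF. The exponential family $\Pi_\theta$ has the open natural parameter set $(-\infty,1)^k$. Its mean map is therefore a diffeomorphism onto the interior $(0,\infty)^k$ of the convex support (Brown, 1986, Chapter 3). Let $\Sigma(y)$ be the covariance matrix, and $F(y)$ the value of $H$, for the member with mean $y$. The function $F$ is the Legendre transform of the cumulant generating function. So $F(b)=0$, $\nabla F(b)=0$ and $\nabla^2F=\Sigma^{-1}$.

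Likewise $\Psi_b$ and its gradient vanish at $b$, and $\nabla^2\Psi_b=J$. It suffices to prove $\Sigma(y)^{-1}\preceq64\log(4\nu)J(y)$ for all $y$, and to integrate along the segment from $b$ to $x$.

Let $\Pi_\theta$ have mean $y$, and take $h$ with $h^\top J(y)h\le1/(16\log(4\nu))$. For $\xi\sim\Pi_\theta$ put $r_i=\ell_i(h)/\ell_i(\xi)$. The translates of $\Pi_\theta$ by $h$ and $-h$ have Hellinger affinity
$$\gamma=\int\sqrt{\Pi_\theta(\xi-h)\Pi_\theta(\xi+h)}\,d\xi=E\prod_i(1-r_i^2)_+^{m_i/2}\ge1-\sum_im_iE\min(1,r_i^2).$$
By Lemma 2.2, $P(r_i^2>u)\le4\ell_i(h)^2/(u\,\ell_i(y)^2)$. Splitting the integral over $u\in(0,1)$ at $1/(4\nu)$ gives
$$E\min(1,r_i^2)\le\frac1{4\nu}+4\log(4\nu)\,\frac{\ell_i(h)^2}{\ell_i(y)^2}.$$
Since $\sum_im_i\le\nu$, we find $\gamma\ge1/2$.

For any vector $v$,
$$2|\langle v,h\rangle|\le|\langle v,\xi-h-y\rangle|+|\langle v,\xi+h-y\rangle| .$$
Integrate this against the geometric mean of the two translates and apply Cauchy–Schwarz. The result is $\gamma|\langle v,h\rangle|\le(v^\top\Sigma(y)v)^{1/2}$. Maximising over $h$ gives $v^\top J(y)^{-1}v\le64\log(4\nu)\,v^\top\Sigma(y)v$, as required. □

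**Theorem 4.3** *If all $\alpha_j\ge2$, then $\tau(b)\lesssim L^2t_{\rm mix}$.*

PROOF. Given $x\ge1/2$, let $\mu_0$ be the law supplied by Lemma 4.4. Lemma 2.3, applied to $W^{t_{\rm mix}}$, gives $H(\mu_{rt_{\rm mix}})\le2^{-r}H(\mu_0)$. The labels take finitely many values and converge in law, so $Ex_t=\alpha+EN(z_t)\to b$.

By Lemma 4.1(b), Lemma 2.4 applies with $u_t=Ex_t$ and $h_t=H(\mu_t)$. Together with Lemma 2.1(b) it gives
$$V_b(x)\lesssim L\,|\sqrt x-\sqrt b|^2\lesssim L\,t_{\rm mix}H(\mu_0)\lesssim L^2t_{\rm mix}\Psi_b(x).\qquad\square$$

**Theorem 4.4** *For all $n\ge1$ and $k\ge2$, every nonnegative likelihood matrix with no zero row, and all $\alpha_j\ge2$,*
$$\frac{t_{\rm EM}(b)}{L^2}\lesssim t_{\rm mix}\lesssim L^8\,t_{\rm EM}(b),\qquad\frac{t_{\rm EM}(x^\circ)}{k^3L^3}\lesssim t_{\rm mix}\lesssim k^3L^9\,t_{\rm EM}(x^\circ).$$

PROOF. The first pair follows from Theorems 3.1, 4.2 and 4.3. The second follows in the same way, since Lemma 3.3 shows that $\tau(b)$ and $\tau(x^\circ)$ agree within a factor $O(k^3L)$. □

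**Remark 4.1** By Lemma 2.3, the divergence $I_0(\mu_t,\Pi)$ studied by Shyamalkumar (1996) is halved every $O(L^7\tau(b))$ steps. For this model, the constant in that paper's EM inequality thus gives a rate for its data augmentation theorem.

**Remark 4.2** Some restriction on the prior is needed. Take two identical components and $\alpha_1=\alpha_2=1$. Then EM closes its objective gap in one step. The sampler has second eigenvalue $n/(n+2)$ and needs order $n$ steps (Diaconis, Khare and Saloff-Coste, 2008). We do not settle the range $1<\alpha_j<2$, and we do not claim that the powers of $L$ and $k$ are optimal.

### 4.4 Applications

Let $\bar w=b/\nu$ be the posterior mean of the weights. The first application allows any number of components.

**Corollary 4.1** *Assume all $\alpha_j\ge2$.*

*(a) If $n_j$ observations have positive density only under component $j$, then*
$$t_{\rm mix}\lesssim L^7\max_j\frac{b_j}{a_j+n_j}.$$

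*(b) Let $j\ne l$, $b_j\le b_l$ and $\eta^2=n^{-1}\sum_{i\le n}(f_{ij}-f_{il})^2/\ell_i(\bar w)^2$. Then*
$$t_{\rm mix}\gtrsim\frac{b_j}{L^2(a_j+a_l+\eta^2b_j^2/\nu)}.$$

PROOF. For (a), note that $\Psi_b(x)\ge\sum_j(a_j+n_j)\psi(x_j/b_j)$ and $A_j(b)\le b_j$, and apply Theorem 4.2. For (b), take $\Delta_j=-\Delta_l=b_j/2$ and all other coordinates zero in the definition of $\tilde\tau(b)$. Then apply Lemma 3.3 and Theorem 4.3. □

**Example 4.1** Suppose a mixing distribution is fitted on a grid of $k\ge\nu^{1/4}$ points, with $\alpha_j=2$. Suppose all $\bar w_j$ have order $1/k$, and two neighbouring components have $\eta=O(1/k)$. Then the two bounds match, and $t_{\rm mix}$ has order $1+n/k$ up to powers of $L$.

The second application gives a formula for well-conditioned models.

**Corollary 4.2** *Fix $k$, parameters $\alpha_j\ge2$, and $\delta>0$. Suppose that $\delta\le f_{ij}\le1$ for $i\le n$, and that $n^{-1}\sum_{i\le n}\ell_i(v)^2\ge\delta|v|^2$ for all $v$. Put*
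$$M=\max_j\ \min(\nu\bar w_j,\ 1/\bar w_j).$$
*Then $M/L^2\lesssim t_{\rm mix}\lesssim L^8M$, where the constants now depend on $k$, $\alpha$ and $\delta$.*

PROOF. By Lemma 3.3 and Theorems 4.2 and 4.3, it suffices to show that $\tilde\tau(b)$ has order $M$. For $i\le n$ we have $\delta\nu\le\ell_i(b)\le\nu$.

Taking $\Delta_j=b_j/2$ and all other coordinates zero gives
$$\tilde\tau(b)\gtrsim\frac{b_j}{1+b_j^2/\nu}\gtrsim\min(b_j,\nu/b_j).$$

For the upper bound, use $\omega(r)\ge r^2/(1+|r|)$ and $|\ell_i(\Delta)|\le\sqrt k\,|\Delta|$. With the hypothesis these give $\tilde\Psi_b(\Delta)\gtrsim\nu\,\omega(|\Delta|/\nu)$. Consequently
$$b_j\,\omega(\Delta_j/b_j)\le\frac{\nu}{b_j}\,\nu\,\omega(\Delta_j/\nu)\lesssim\frac\nu{b_j}\tilde\Psi_b(\Delta).$$
The appended rows also give $b_j\,\omega(\Delta_j/b_j)\le b_j\tilde\Psi_b(\Delta)$. Take the smaller bound for each $j$ and sum. □

Under these hypotheses, the sampler mixes from every starting point in a polylogarithmic number of steps if the posterior mean weights stay bounded away from zero. If one of them has order $n^{-1/2}$, it needs $\sqrt n$ steps up to logarithms, and this is the slowest possible order.
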